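# Worst-case guarantees for the DC rank penalty approach to binary and orthogonality constrained quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove approximation guarantees for the approach that replaces a rank constraint by the difference of the nuclear norm and a Ky Fan norm.

First, we maximize $\langle C,Y\rangle$, with $C\succeq0$, over positive semidefinite matrices of rank at most $r$ with $d\times d$ identity diagonal blocks. The penalty is applied to $C^{1/2}YC^{1/2}$. For $d=1$ and penalty parameter $1/(r+2)$, every local maximizer yields, after one projection, at least $r/(r+1)$ of the semidefinite bound. Suppose instead that the parameter is raised slowly and each stage ascends to a local maximizer. Up to an arbitrarily small loss, the fraction is then at least $1-d/(2r)-O(d^2/r^2)$, and at least $1/e$ for all $r\ge d$. A deterministic DC algorithm attains this in polynomially many steps. For $d=1$, the term $1/(2r)$ is optimal under the unique games conjecture.

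Second, we consider the minimum uncut problem on a signed graph with semidefinite value $\varepsilon$. Every slow descent through local minimizers of the degree-weighted penalty problem yields a solution of value $O(\varepsilon^{2/5})$. In a class of separable concave penalties containing this one, exactly one guarantees the optimal order $\sqrt\varepsilon$ for all such runs. It comes from the Gaussian isoperimetric function.

## 1 Introduction

Many hard quadratic programs are semidefinite programs (SDPs) with a rank constraint. A basic model is

$$
\mathrm{opt}_r:=\max\{\langle C,Y\rangle\mid Y\in\Omega,\ \operatorname{rank}Y\le r\},\qquad
\Omega:=\{Y\in\mathcal S^q_+\mid Y^{ii}=I_d,\ i=1,\dots,n\},\tag{1}
$$

where $q=nd$ and $d\le r<q$. The case $d=r=1$ is binary quadratic programming, and $d=1$ gives low-rank correlation matrices. The case $r=d$ is optimization over $n$ orthogonal matrices. We write $\mathrm{sdp}$ for the optimal value without the rank constraint.

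Gao and Sun [8] handle a rank constraint by penalizing the difference of convex (DC) functions $\|Y\|_*-\|Y\|_{(r)}$. Jiang, Zhao and Ding [10] applied this idea to the doubly nonnegative relaxation of the quadratic assignment problem (QAP). They report a zero gap on 69 of 107 benchmark instances. They also observe that the gap depends irregularly on the penalty parameter, which they tune by bisection.

The existing theory concerns exactness of the penalty and convergence to stationary points [4, 10, 16], including schemes with increasing parameters [15, 16]. Exactness is a statement about global solutions, which the algorithms need not find. To our knowledge, no instance-independent approximation ratio has been proved for the local solutions.

Other methods do have guarantees. Let $C\succeq0$ and $d=1$. Gaussian rounding attains the ratio

$$\gamma(r)=\frac2r\Big(\frac{\Gamma((r+1)/2)}{\Gamma(r/2)}\Big)^2=1-\frac1{2r}+O(r^{-2}).$$

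Under the unique games conjecture, no polynomial-time algorithm attains a larger constant [6]. See [9, 14] for $r=1$ and [3] for $d>1$. DC methods have also been applied to the expected value of such a rounding [18]. For local search at fixed rank $r$, Montanari [13] and Mei et al. [12] proved a loss of $O(1/r)$. The sharp fraction there is $(r-1)/r$ [19], which says nothing about binary problems.

In this paper, we show that the DC penalty approach is itself an approximation method. The table lists guaranteed fractions of $\mathrm{sdp}$ for $C\succeq0$ and $d=1$. Our two rows use the penalty on $C^{1/2}YC^{1/2}$ and one final projection.

| | $r=1$ | $r=2$ | $r=3$ | $r=10$ | large $r$ |
|---|---|---|---|---|---|
| local search at fixed rank [19] | 0 | 0.500 | 0.666 | 0.900 | $1-1/r$ |
| one penalty parameter (Theorem 1) | 0.500 | 0.666 | 0.750 | 0.909 | $1-1/(r+1)$ |
| slowly increasing parameter (Theorems 2, 3) | 0.547 | 0.735 | 0.827 | 0.949 | $\approx1-1/(2r)$ |
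| Gaussian rounding [6] | 0.636 | 0.785 | 0.848 | 0.951 | $\approx1-1/(2r)$ |

Section 5 treats nearly satisfiable cut problems. We prove an $O(\varepsilon^{2/5})$ bound for a degree-weighted penalty, which on regular graphs is the penalty of [10]. We then identify the only separable concave profile for which every run of the same scheme has the Goemans–Williamson order $\sqrt\varepsilon$.

Both parts rest on one principle. Second-order conditions bound the penalty term at a local solution in terms of the objective value. The penalty term is also the rate at which value is lost as the parameter grows. Integrating this rate gives the guarantee. Averaging second-order conditions over test directions follows [12, 13], and the test operators of Section 5 were suggested by diffusion roundings [1, 7].

Our ratios do not exceed those of randomized rounding. What is new is that the penalty approach attains them, whichever local solutions it meets. We do not treat entrywise nonnegativity constraints. For the general QAP, no constant ratio is attainable in polynomial time unless P = NP [17].

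We use the following notation. The symbols $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_{(r)}$ denote the nuclear, spectral and Ky Fan $r$-norms. For $V\in\mathbb R^{q\times p}$, let $V_i\in\mathbb R^{d\times p}$ be its $i$-th row block. For $p\ge d$, put $\mathcal V_p:=\{V\mid V_iV_i^T=I_d\text{ for all }i\}$. We write $\operatorname{Pol}(X)$ for any maximizer of $\langle X,\cdot\rangle$ over $\mathcal V_p$; it is obtained from polar decompositions of the blocks. For $D\succeq0$, put $\langle U,V\rangle_D:=\langle DU,V\rangle$, with seminorm $\|\cdot\|_D$. In Sections 2 and 3, all constants in $O(\cdot)$ are absolute.

## 2 The local solutions of the DC reformulation

In Sections 2 and 3 we assume $C\succeq0$ and $C\ne0$. Put $\kappa:=r/d$. For $0\le\rho\le1/\kappa$, consider the penalized problem

$$
\max_{Y\in\Omega}\ f_\rho(Y):=\langle C,Y\rangle-\rho\,\mathrm{pen}(Y),\qquad
\mathrm{pen}(Y):=\|C^{1/2}YC^{1/2}\|_*-\|C^{1/2}YC^{1/2}\|_{(r)}.\tag{2}
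$$

Let $\lambda:=1-\rho$ and $\Lambda:=\operatorname{Diag}(I_r,\lambda I_{q-r})$. For a $q\times q$ matrix $V=[A\ \ W]$, where $A$ has $r$ columns, define

$$h_\rho(V):=\langle CV\Lambda,V\rangle=\langle CA,A\rangle+\lambda\langle CW,W\rangle .$$

Every $Y\in\Omega$ has an *ordered factor*: a matrix $V\in\mathcal V_q$ with $VV^T=Y$ such that $V^TCV$ is diagonal with nonincreasing entries. For this factor, $f_\rho(Y)=h_\rho(V)$ and $\mathrm{pen}(Y)=\langle CW,W\rangle$.

The *projection* of $V\in\mathcal V_q$ is

$$\widehat Y:=\widehat A\widehat A^T,\qquad \widehat A:=\operatorname{Pol}(CA)\in\mathcal V_r .$$

It is feasible for (1). The projection of $Y$ is that of an ordered factor. For $d=r=1$, it consists of taking the signs of $CA$.

Since $h_\rho$ is a convex quadratic form, its linearization at any $Z$ is a minorant:

$$\underline h_\rho(Z,V'):=2\langle CZ\Lambda,V'\rangle-h_\rho(Z)\le h_\rho(V').\tag{3}$$

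Fix $V\in\mathcal V_q$. Take a blockwise polar decomposition

$$CV\Lambda=D\widetilde V,\qquad D=\operatorname{Diag}(D_1,\dots,D_n)\succeq0,\qquad \widetilde V=[\widetilde A\ \ \widetilde W]\in\mathcal V_q,\tag{4}$$

and suppose $T:=\operatorname{tr}D>0$. We have $\|V\|_D^2=\|\widetilde V\|_D^2=T$ and $\langle\widetilde V,V\rangle_D=h_\rho(V)$. Hence

$$\|V-\widetilde V\|_D^2=2T-2h_\rho(V).\tag{5}$$

Put $\Sigma_i:=\widetilde A_i\widetilde A_i^T$. Since $0\preceq\Sigma_i\preceq I$, the numbers

$$m_s:=T^{-1}\sum_i\operatorname{tr}(D_i\Sigma_i^s),\qquad s>0,$$

are the moments of a probability measure on $[0,1]$. Define

$$\Xi:=r\rho(1-m_1)-(m_1-m_2)-(d-1)m_1(1-m_1).$$

The next lemma shows that, if $\Xi>0$, tilting a leading column of $V$ toward a trailing one produces an improvement.

**Lemma 1.** For $l\le r<k$, let $Z_{kl}(t):=V(I+t\lambda e_ke_l^T)$. There are smooth curves $V_{kl}(t)\in\mathcal V_q$ with $V_{kl}(0)=\widetilde V$, and numbers $\Delta_{kl}$ with $\sum_{k,l}\Delta_{kl}\ge T\,\Xi$, such that for $0<t\le1$,

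$$\frac12\sum_{\pm}\underline h_\rho\big(Z_{kl}(\pm t),V_{kl}(\pm t)\big)\ge h_\rho(V)+t^2\Delta_{kl}-O(t^3T).\tag{6}$$

*Proof.* Fix $k,l$. Put $E:=e_ke_l^T$ and $\tau:=m_1$, and define

$$N_i:=\widetilde V_iE\widetilde V_i^T,\qquad M_i:=\tau N_i+(1-\tau)N_i^T,\qquad U_i:=\widetilde V_iE-M_i\widetilde V_i .$$

The matrix $U_i\widetilde V_i^T=(1-\tau)(N_i-N_i^T)$ is skew-symmetric. Therefore

$$K_i:=\widetilde V_i^TU_i-U_i^T\widetilde V_i-\widetilde V_i^TU_i\widetilde V_i^T\widetilde V_i$$

is skew-symmetric, with $\widetilde V_iK_i=U_i$ and $\|K_i\|_2\le6$. Let $V_{kl}(t)$ have the blocks $\widetilde V_ie^{tK_i}$.

Since $E\Lambda=E$ and $\Lambda E=\lambda E$, we have $CZ_{kl}(t)\Lambda=D\widetilde V(I+tE)$. By Taylor's formula, the left side of (6) equals

$$2T-h_\rho(V)+t^2\Big(2\langle\widetilde VE,U\rangle_D-\|U\|_D^2-\lambda\langle\widetilde VE,VE\rangle_D\Big)+O(t^3T).$$

By (5), $2T-h_\rho(V)=h_\rho(V)+\|V-\widetilde V\|_D^2$. Moreover,

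$$t^2|\langle\widetilde VE,(V-\widetilde V)E\rangle_D|\le\|V-\widetilde V\|_D^2+t^4T/4 .$$

Thus (6) holds with

$$\Delta_{kl}:=2\langle\widetilde VE,U\rangle_D-\|U\|_D^2-\lambda\|\widetilde VE\|_D^2=\rho\|\widetilde VE\|_D^2-\sum_i\operatorname{tr}(D_iM_iM_i^T).$$

We now sum over $k,l$. The first term gives $r\rho(1-m_1)T$. Since $N_i$ is the outer product of columns $k$ and $l$ of $\widetilde V_i$,

$$\sum_{k,l}M_iM_i^T=\tau^2\operatorname{tr}(\Sigma_i)(I-\Sigma_i)+(1-\tau)^2\operatorname{tr}(I-\Sigma_i)\Sigma_i+2\tau(1-\tau)\Sigma_i(I-\Sigma_i).$$

For each eigenvalue $\alpha$ of $\Sigma_i$, we have $\operatorname{tr}\Sigma_i\le\alpha+d-1$ and $\operatorname{tr}(I-\Sigma_i)\le(1-\alpha)+d-1$. Hence

$$\sum_{k,l}M_iM_i^T\preceq\Sigma_i-\Sigma_i^2+(d-1)\big(\tau^2(I-\Sigma_i)+(1-\tau)^2\Sigma_i\big).$$

Take the inner product with $D_i$ and sum over $i$. As $\tau=m_1$, the result is at most $T\big(m_1-m_2+(d-1)m_1(1-m_1)\big)$. ∎

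For $0<\rho\le1/\kappa$, define

$$\chi(\rho):=\max\Big\{\kappa\rho,\ \frac{4r\rho}{4r\rho+(d-r\rho)^2}\Big\}.$$

Note that $\chi(1/\kappa)=1$, and that $\chi(\rho)=4r\rho/(1+r\rho)^2$ when $d=1$.

**Lemma 2.** Suppose $\Xi\le\zeta^2$ with $0\le\zeta\le1$. Then $m_1\ge\kappa\rho-\zeta$. If $\rho>0$ and $\zeta=0$, then $m_{1/2}^2/m_1\ge\chi(\rho)$. If $\rho>0$ and $m_1\ge1/4$, then $m_{1/2}^2/m_1\ge\chi(\rho)-O(\zeta)$.

*Proof.* Since $m_2\ge m_1^2$, we have $\Xi\ge d(1-m_1)(\kappa\rho-m_1)$. If $m_1<\kappa\rho-\zeta$, both parentheses would exceed $\zeta$, which is impossible.

Hölder's inequality gives $m_1^3\le m_{1/2}^2m_2$. Thus $m_{1/2}^2/m_1\ge m_1^2/m_2\ge m_1$. Rearranging $\Xi\le\zeta^2$ and maximizing a quadratic in $1/m_1$, we also get

$$\frac{m_2}{m_1^2}\le\frac{d+r\rho}{m_1}-\frac{r\rho}{m_1^2}-(d-1)+\frac{\zeta^2}{m_1^2}\le1+\frac{(d-r\rho)^2}{4r\rho}+\frac{\zeta^2}{m_1^2}.$$

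These two bounds give the two terms of $\chi$. ∎

**Proposition 1.** Every local maximizer $Y$ of (2) satisfies:

1. $f_\rho(Y)\ge(1-\rho)\,\mathrm{sdp}$;
2. $(1-\rho)\,\mathrm{pen}(Y)\le(1-\kappa\rho)f_\rho(Y)$;
3. $\langle C,\widehat Y\rangle\ge\chi(\rho)f_\rho(Y)$, provided $\rho>0$.

*Proof.* Let $V=[A\ \ W]$ be an ordered factor. Let $\Pi$ be the orthogonal projector onto the range of $C^{1/2}A$, and put $C_\Pi:=C^{1/2}(\lambda I+\rho\Pi)C^{1/2}$. By Ky Fan's maximum principle, $f_\rho\ge\langle C_\Pi,\cdot\rangle$ on $\Omega$, with equality at $Y$. So $Y$ maximizes this linear function on $\Omega$ locally, and hence globally. Since $C_\Pi\succeq\lambda C$, part 1 follows.

The identity is a Slater point of $\Omega$. By SDP duality, there is a block diagonal $D\succeq C_\Pi$ with $DV=C_\Pi V$. The columns of $C^{1/2}V$ are orthogonal, so $C_\Pi V=CV\Lambda$. Thus (4) holds with $\widetilde V=V$ and $T=f_\rho(Y)$. This value is positive, because $f_\rho((1-t)Y+tI)>0$ for $0<t\le1$.

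For small $t$, local maximality gives

$$h_\rho(V_{kl}(t))\le f_\rho\big(V_{kl}(t)V_{kl}(t)^T\big)\le h_\rho(V).$$

By (3) and (6), every $\Delta_{kl}\le0$. Hence $\Xi\le0$, and Lemma 2 applies with $\zeta=0$.

Part 2 follows from $\lambda\langle CW,W\rangle=\|W\|_D^2=(1-m_1)T$.

For part 3, use $CA=DA$ and write $A_i=\Sigma_i^{1/2}O_i$ with $O\in\mathcal V_r$. Then $\langle CA,A\rangle=m_1T$ and $\langle CA,\widehat A\rangle\ge\langle DA,O\rangle=m_{1/2}T$. By the Cauchy–Schwarz inequality,

$$\langle C,\widehat Y\rangle\ge\frac{\langle CA,\widehat A\rangle^2}{\langle CA,A\rangle}\ge\frac{m_{1/2}^2}{m_1}T\ge\chi(\rho)T.\qquad∎\tag{7}$$

**Theorem 1.** Let $C\succeq0$ and $0<\rho\le d/r$. Every local maximizer of (2) has a projection of value at least $(1-\rho)\chi(\rho)\,\mathrm{sdp}$. This fraction equals $r/(r+1)$ for $d=1$ and $\rho=1/(r+2)$. It is at least $1/4$ for $r=d$ and $\rho=1/2$.

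For $\rho=d/r$, the optimal values of (1) and (2) agree. If in addition $r>d$ and all $C^{ii}\succ0$, then every local maximizer already has rank at most $r$.

*Proof.* The first paragraph combines parts 1 and 3 of Proposition 1.

Let $\rho=d/r$. The function $f_\rho$ agrees with the objective of (1) on its feasible set. Part 3, applied to a global maximizer, then shows that the optimal values agree. At any local maximizer we have $m_1=1$, that is, $\|W\|_D=0$. Under the additional assumptions $D_i\succeq\lambda C^{ii}\succ0$, so $W=0$. ∎

## 3 The DC algorithm with an increasing penalty parameter

Part 2 of Proposition 1 bounds the cost of raising $\rho$. This suggests the following template, in which the local solver is arbitrary.

> **Algorithm 1 (penalty continuation).**
> 1. Choose $0=\rho_0<\dots<\rho_K=\bar\rho\le d/r$. Let $Y^0$ solve the SDP relaxation.
> 2. For $k=1,\dots,K$, let $Y^k$ be any local maximizer of $f_{\rho_k}$ on $\Omega$ with $f_{\rho_k}(Y^k)\ge f_{\rho_k}(Y^{k-1})$.
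> 3. Return the projection of $Y^K$.

Put $\beta(\rho):=e^{-\kappa\rho}(1-\rho)^{1-\kappa}$, with the convention $0^0=1$.

**Theorem 2.** Let $C\succeq0$, and suppose all increments $\rho_{k+1}-\rho_k$ are at most $\eta\le1/2$. Every run of Algorithm 1 returns a feasible point of (1) of value at least

$$e^{-2\eta}\beta(\bar\rho)\chi(\bar\rho)\,\mathrm{sdp}.$$

For $\bar\rho=d/r$, the product $\beta\chi$ is at least $1/e$ and equals $1-d/(2r)+O(d^2/r^2)$. For $d=r=1$ and $\bar\rho=\sqrt2-1$, it exceeds $0.547$.

*Proof.* The function $\psi(\rho):=(1-\kappa\rho)/(1-\rho)$ is nonincreasing on $[0,\bar\rho)$, with values in $[0,1]$. Put $x_k:=(\rho_{k+1}-\rho_k)\psi(\rho_k)$. By part 2 of Proposition 1,

$$f_{\rho_{k+1}}(Y^{k+1})\ge f_{\rho_k}(Y^k)-(\rho_{k+1}-\rho_k)\,\mathrm{pen}(Y^k)\ge(1-x_k)f_{\rho_k}(Y^k).\tag{8}$$

We have $\sum x_k\le\eta+\int_0^{\bar\rho}\psi=\eta-\ln\beta(\bar\rho)$ and $\sum x_k^2\le\eta$. Also, $\ln(1-x)\ge-x-x^2$ on $[0,1/2]$. Hence $f_{\bar\rho}(Y^K)\ge e^{-2\eta}\beta(\bar\rho)\,\mathrm{sdp}$, and part 3 gives the bound.

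The claims for $\bar\rho=d/r$ follow from

$$\ln\beta(1/\kappa)=-\sum_{j\ge1}\frac{\kappa^{-j}}{j(j+1)}.$$

In the last case, $\beta\chi=2(\sqrt2-1)e^{1-\sqrt2}>0.547$. ∎

An ordinary DC algorithm (DCA) only reaches first-order stationary points, and exact local maximizers may be hard to compute. The proof, however, tests only finitely many directions. It is therefore enough to try the DC step $Z\mapsto\operatorname{Pol}(CZ\Lambda)$, which maximizes the minorant (3), from the corresponding tilted points.

> **Algorithm 2 (tilted DCA).** The input is $V\in\mathcal V_q$, $\bar\rho$, $K$ and $t\in(0,1)$. For $\rho=\bar\rho/K,\,2\bar\rho/K,\dots,\bar\rho$:
> 1. Compute $\operatorname{Pol}(CZ\Lambda)$ for $Z=V$ and for all $Z=Z_{kl}(\pm t)$ with $l\le r<k$. Let $V'$ be a result with the largest $h_\rho$.
> 2. If $h_\rho(V')>(1+t^3)h_\rho(V)$, set $V:=V'$ and repeat Step 1. Otherwise pass to the next $\rho$.
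>
> Return the projection of the final $V$.

**Theorem 3.** There is an absolute constant $c$ with the following property. Let $C\succeq0$, $0<\delta\le1$ and $1/3\le\kappa\bar\rho\le1$. Put $K=\lceil c/\delta\rceil$ and $t=(qK^2)^{-2}$. Start Algorithm 2 from a factor of a $(1-\delta/4)$-optimal SDP solution. It then stops after $\mathrm{poly}(q,1/\delta)$ DC steps, with a feasible point of value at least $\big(\beta(\bar\rho)\chi(\bar\rho)-\delta\big)\mathrm{sdp}$.

*Proof.* Put $\zeta:=q\sqrt t=K^{-2}$. Consider the matrix $V$ at the end of a stage, with the notation (4) and $h:=h_\rho(V)$.

By (3), the trial $Z=V$ has value at least $2T-h$. It was rejected, so (5) gives

$$\|V-\widetilde V\|_D^2=2(T-h)\le t^3h.$$

Each tilted trial has value at least the corresponding minorant in (6). Their rejection gives $\Delta_{kl}\le O(tT)$, and hence $\Xi\le O(\zeta^2)$. By Lemma 2, $m_1\ge\kappa\rho-O(\zeta)$. Moreover,

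$$\lambda\langle CW,W\rangle=\langle\widetilde W,W\rangle_D=(1-m_1+O(\zeta))h,\qquad \langle CA,A\rangle=\langle\widetilde A,A\rangle_D=(m_1+O(\zeta))h .$$

The next increment of $\rho$ is at most $\lambda$. Thus (8) holds for the values $h$, with $1-x_k$ replaced by $1-x_k-O(\zeta)$. For the first increment it holds trivially, since $h_\rho\ge(1-\rho)h_0$. Throughout the stage with parameter $\rho$, we therefore have

$$h_\rho(V)\ge\big(\beta(\rho)-\delta/4-O(1/K)\big)\,\mathrm{sdp}\ge\mathrm{sdp}/10,$$

provided $c$ is large. Since $h_\rho\le\mathrm{sdp}$, each stage accepts $O(t^{-3})$ steps.

At the last stage, $m_1\ge1/4$. We still have $\langle CA,\widehat A\rangle\ge m_{1/2}T$, because $CA=D\widetilde A$. By Lemma 2, the estimate (7) gives the value $(\chi(\bar\rho)-O(\zeta))h$. For large $c$, the total error is at most $\delta\cdot\mathrm{sdp}$. ∎

## 4 Extensions

In this section $d=r=1$. Theorems 2 and 3 give the fraction $\alpha=0.547$ when $\eta$ and $\delta$ are small. A diagonal shift, as in [14], extends this to indefinite objectives.

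**Binary quadratic programming.** Let $Q$ be any symmetric matrix. Let $\overline s,\underline s$ be the maximum and minimum of $\langle Q,\cdot\rangle$ on $\Omega$. Let $\overline v,\underline v$ be those of $x^TQx$ on $\{\pm1\}^n$. By duality, there is $y$ with $C:=Q-\operatorname{Diag}(y)\succeq0$ and $\sum y_i=\underline s$.

**Corollary 1.** The point $x$ returned for this $C$ satisfies $\overline v-x^TQx\le0.72\,(\overline v-\underline v)$. If $x^TQx$ is a bilinear form in two groups of variables, then $x^TQx\ge0.094\,\overline s$.

*Proof.* We have $x^TQx\ge\alpha\overline s+(1-\alpha)\underline s$. In the bilinear case $\underline s=-\overline s$, which gives the second claim.

Nesterov's theorem [14] states that $\mathrm{opt}_1\ge\frac2\pi\mathrm{sdp}$ for positive semidefinite costs. Applied to the analogous shift of $-Q$, it gives $\overline s-\underline v\ge\frac2\pi(\overline s-\underline s)$. If $\overline v>\underline v$, we conclude that

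$$\frac{\overline v-x^TQx}{\overline v-\underline v}\le\frac{\overline s-x^TQx}{\overline s-\underline v}\le\frac\pi2(1-\alpha)<0.72 .\qquad∎$$

**Large neighborhoods for the QAP.** Fix a permutation and $m$ disjoint transpositions. Applying any subset of them gives $2^m$ permutation matrices, which depend affinely on $x\in\{\pm1\}^m$. One extra sign variable homogenizes the QAP objective. Corollary 1, applied to its negative, then gives the same relative accuracy within this neighborhood.

## 5 The choice of the penalty for the minimum uncut problem

A constant ratio says little about instances that are almost satisfiable, and we now consider these.

A signed graph has edges $e=ij$ with signs $s_e=\pm1$ and weights $w_e\ge0$ of total $1$. Parallel edges and positive loops are allowed. With $d=1$, put

$$\ell(Y):=\sum_ew_e\frac{1-s_eY_{ij}}2,\qquad \varepsilon:=\min_\Omega\ell=\ell(Y^*)\le\frac12 .$$

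The task is to minimize $\ell(xx^T)$ over $x\in\{\pm1\}^n$. For Max-Cut, all signs are negative. We assume $\varepsilon>0$, since otherwise an exact solution is found by propagating signs.

An odd cycle of $n$ negative edges has optimum $1/n$ and $\varepsilon\le\sin^2(\pi/2n)$. So no guarantee in terms of $\varepsilon$ can beat the order $\sqrt\varepsilon$, which hyperplane rounding attains [9].

Define vertex weights by $\sum_i\omega_iz_i=\sum_ew_e(z_i+z_j)/2$ for all $z$. A *profile* is an even, continuous, concave function $p$ on $[-1,1]$ that is $C^2$ on $(-1,1)$, with $p(0)=1$ and $p(\pm1)=0$. Note that $p(a)\ge1-|a|$. Consider the DC program

$$\min\{F_\rho(Y,a):=\ell(Y)+\rho\,g(a)\mid Y\in\Omega,\ aa^T\preceq Y\},\qquad g(a):=\sum_i\omega_ip(a_i).\tag{9}$$

We write $P(\theta):=p(\cos\theta)$ and single out two profiles.

- The *spectral profile* is $p(a)=1-a^2$. With $R:=\operatorname{Diag}(\omega)^{1/2}$, we have $\min_ag(a)=\|RYR\|_*-\|RYR\|_2$. For regular graphs this is the penalty of [10] divided by $n$. A local minimizer of the reduced problem in $Y$, paired with an optimal $a$, is a local minimizer of (9).
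- The *Gaussian profile* is given by $P(\pi\Phi(y))=e^{-y^2}$, where $\Phi$ and $\varphi$ are the standard normal distribution function and density. Thus $\sqrt P$ is a rescaled Gaussian isoperimetric function (see [5]).

We check that the Gaussian profile is concave. The condition $P''\le P'\cot\theta$ reads $y^2-1\le\pi|y|\varphi(y)\cot\theta$ for $y\le0$. This is clear if $|y|\le1$. Otherwise Mills' inequality gives $|y|\theta\le\pi\varphi(y)<1$. The right side is then at least $y^2\theta\cot\theta\ge y^2(1-\theta^2/2)\ge y^2-1$.

> **Algorithm 3.**
> 1. Choose $\varepsilon=\rho_0<\dots<\rho_K=1$, and start from $(Y^*,0)$.
> 2. For $k=0,\dots,K$, move to any local minimizer of (9) with $\rho=\rho_k$, without increasing $F_{\rho_k}$.
> 3. Return $x=\operatorname{sign}(a)$, breaking ties arbitrarily.

### 5.1 Upper bounds

**Lemma 3.** Let $b$ and $\sigma$ be absolutely continuous on $[0,\pi]$ and vanish at both ends, with $b(\pi-\theta)=-b(\theta)$ and $\sigma(\pi-\theta)=\sigma(\theta)$. Suppose that, for some $c,S>0$,

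$$b'+\sigma'^2\le c,\qquad \sigma^2P''+bP'\le-2P,\qquad \sigma^2\le S\qquad\text{on }(0,\pi).$$

Then every local minimizer of (9) satisfies $\rho g\le c\,\ell+S\varepsilon$.

*Proof.* Write $Y_{ij}=\langle v_i,v_j\rangle$ and $a_i=\cos\theta_i$, where $v_i=\cos\theta_i\,v_0+\sin\theta_i\,u_i$ with unit vectors $u_i\perp v_0$. Keep the $u_i$ fixed and regard $F_\rho$ as a function of those $\theta_i$ that lie in $(0,\pi)$. Its gradient vanishes and its Hessian is positive semidefinite. Hence $\mathcal LF_\rho\ge0$, where

$$\mathcal L:=\sum_ib(\theta_i)\partial_i+\sum_{i,j}Y^*_{ij}\sigma(\theta_i)\sigma(\theta_j)\partial_i\partial_j .$$

The angles $0$ and $\pi$ have zero coefficients in $\mathcal L$. By hypothesis, $\mathcal Lg\le-2g$. It remains to prove $\mathcal L\ell\le2c\,\ell+2S\varepsilon$, which we do edge by edge. Loops contribute nothing.

Fix an edge $ij$ and put $\varepsilon_e:=(1-s_eY^*_{ij})/2$. The substitution $\theta_j\mapsto\pi-\theta_j$ and the symmetries of $b,\sigma$ reduce the case $s_e=-1$ to $s_e=1$, with $s_eY^*_{ij}$ in place of $Y^*_{ij}$. The edge loss $(1-Y_{ij})/2$ is then a fixed convex combination of the two functions $\frac12(1-\cos(\theta_i\mp\theta_j))$. Their mixed derivatives are at most $1/2$ in absolute value. So replacing $Y^*_{ij}=1-2\varepsilon_e$ by $1$ changes the result by at most $2S\varepsilon_e$.

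Extend $b$ and $\sigma$ to odd $2\pi$-periodic functions. After the replacement, $\mathcal L$ maps $1-\cos(\theta_i\mp\theta_j)$ to

$$(b(\xi)-b(\xi'))\sin(\xi-\xi')+(\sigma(\xi)-\sigma(\xi'))^2\cos(\xi-\xi'),$$

where $\xi=\theta_i$ and $\xi'=\pm\theta_j$. By periodicity and symmetry, we may assume $u:=\xi-\xi'\in[0,\pi]$. With $J:=\int_{\xi'}^{\xi}\sigma'^2$, this expression is at most

$$(cu-J)\sin u+Ju\max\{\cos u,0\}\le cu\sin u\le2c(1-\cos u).$$

Summing over the edges completes the proof. ∎

**Theorem 4.** Suppose $\rho_{k+1}/\rho_k\le1+1/\ln(1/\varepsilon)$ for all $k$; this is possible with $K=O(\log^2(1/\varepsilon))$. On every signed graph, every run of Algorithm 3 satisfies

$$\ell(xx^T)\le10\,\varepsilon^{2/5}\quad\text{for the spectral profile},\qquad \ell(xx^T)\le12\sqrt\varepsilon\quad\text{for the Gaussian profile}.$$

*Proof.* For the Gaussian profile, take $\sigma=\pi\varphi(y)$ and $b=y\sigma$ at $\theta=\pi\Phi(y)$. Then $P=\frac2\pi\sigma^2$, $\sigma'=-y$, $\sigma\sigma''=-1$ and $b'=1-y^2$. Thus $\sigma^2P''+bP'=-2P$, and Lemma 3 applies with $c=1$ and $S=\pi/2$.

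For the spectral profile, put $z=\cos^2\theta$ and take

$$\sigma=\sin\theta\sqrt{1+2z/3},\qquad b=-\tfrac43(1+z)\sin\theta\cos\theta .$$

Direct calculation gives $\sigma^2P''+bP'=-2P$ and $\sigma^2\le1$, together with

$$b'=\tfrac43(1+z-4z^2),\qquad \sigma'^2=\frac{z(1+4z)^2}{9+6z}\le\frac{z(1+14z)}9 .$$

Hence $b'+\sigma'^2\le\frac43+(13z-34z^2)/9<\frac32$. Lemma 3 applies with $c=3/2$ and $S=1$.

In either case put $\vartheta:=c/(1+c)$. Let $H_k$ be the value of $F_{\rho_k}+S\varepsilon/c$ at the $k$-th iterate. Lemma 3 says that $\rho_kg\le\vartheta H_k$ there. Writing $\rho_{k+1}=(1+\eta_k)\rho_k$, we obtain $H_{k+1}\le(1+\vartheta\eta_k)H_k$. Since $\eta_k\le(1+\eta_k)\ln(1+\eta_k)$, we have $\sum\eta_k\le\ln(1/\varepsilon)+1$. Also $H_0\le(2+S/c)\varepsilon$. Therefore

$$H_K\le(2+S/c)\,e^{\vartheta}\varepsilon^{1-\vartheta}.$$

Finally, suppose $x$ violates the edge $ij$. Then $s_ea_ia_j\le0$, so

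$$s_eY_{ij}\le\sqrt{(1-a_i^2)(1-a_j^2)}\le p(a_i)+p(a_j).$$

This edge thus contributes at least $w_e/2$ to $F_1$. Hence $\ell(xx^T)\le2H_K$, which gives both bounds. ∎

### 5.2 Uniqueness of the Gaussian profile

For any other profile, we construct local minimizers with $\rho g>\ell$ on satisfiable graphs.

Let $\mu$ be a finite positive measure with compact support in $(0,\pi)$, symmetric about $\pi/2$. Let $J_0>0$, and define

$$J(\theta):=J_0+\frac12\int_{(0,\theta]}P'\,d\mu,\qquad L:=\int_0^\pi J\,d\theta,\qquad G:=\int P\,d\mu,$$

$$\mathcal Q(\xi):=2\int_0^\pi J\xi'^2\,d\theta+\int P''\xi^2\,d\mu,\qquad \xi\in H^1_0(0,\pi).$$

By symmetry and the monotonicity of $P$ on $[0,\pi/2]$, we have $J\ge J_0$. Call $(\mu,J_0)$ *stable* if $\mathcal Q(\xi)>0$ for all $\xi\ne0$.

**Lemma 4.** If $p$ is not the Gaussian profile, there is a stable pair with finitely supported $\mu$ and $G>L$.

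*Proof.* Put $u:=\sqrt P$ and define the symmetric functions

$$\mathcal A:=P-\tfrac12(\tfrac\pi2-\theta)P',\qquad \mathcal B:=PP''+P'\int_\theta^{\pi/2}u'^2 .$$

Suppose first that $\mathcal B=-\alpha\mathcal A$ with $\alpha\ge0$. With $b:=\int_\theta^{\pi/2}(u'^2-\alpha/2)$, one checks that

$$\mathcal B+\alpha\mathcal A=2u\,[u(b+uu')]'.$$

The bracket vanishes at $\pi/2$, so $b+uu'=0$. Differentiating gives $uu''=-\alpha/2$, with $u(\pi/2)=1$ and $u'(\pi/2)=0$. As $u(0)=0$, we must have $\alpha>0$. The unique solution is

$$u=e^{-y^2/2},\qquad \theta=\frac\pi2+\sqrt{4\pi/\alpha}\,\Big(\Phi(y)-\frac12\Big).$$

Since $u$ vanishes exactly at $0$ and $\pi$, this is the Gaussian profile, contrary to our assumption.

Thus $\mathcal B$ is not a nonpositive multiple of $\mathcal A$, and $\mathcal A(\pi/2)=1$. So there is a symmetric signed measure $\nu$ with

$$\int\mathcal A\,d\nu>0,\qquad \int\mathcal B\,d\nu>0 .$$

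We may take $\nu$ to have a continuous density supported in some interval $I=[\delta_0,\pi-\delta_0]$ with $\delta_0>0$.

For $0<\delta<\delta_0$, let $\mu_0:=d\theta/u$ on $[\delta,\pi-\delta]$, and let $J_0:=u(\delta)$. Then $J=u$ on that interval, and $G-L=-2\delta u(\delta)$. Writing $\xi=uz$, we have there

$$2u\xi'^2+P''\xi^2/u=2u^3z'^2+(2u'\xi^2)'.$$

Concavity of $p$ gives $-p'(a)\le p(a)/(1-a)$, and hence $u'(\delta)\le u(\delta)/\delta$. The interval $[0,\delta]$ contributes at least $2u(\delta)\xi(\delta)^2/\delta$, which covers the boundary term $-2u'(\delta)\xi(\delta)^2$. The other end is symmetric. So the form associated with $\mu_0$ satisfies

$$\mathcal Q_0(\xi)\ge2\int_\delta^{\pi-\delta}u^3z'^2 .$$

Now take $\mu=\mu_0+\eta\nu$. Then $J$ changes by $\frac\eta2\int_0^\theta P'd\nu$, a function supported in $I$. Integration by parts shows that $G-L$ increases by $\eta\int\mathcal A\,d\nu$. It also shows that $\mathcal Q=\mathcal Q_0+\eta\mathcal Q_1$, where $\mathcal Q_1$ is a bounded quadratic form in $z\in H^1(I)$, independent of $\delta$, whose value at $z\equiv1$ is $\int\mathcal B\,d\nu>0$. Consequently, for some $c_1,c_2>0$,

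$$\mathcal Q_1\ge c_1z(\pi/2)^2-c_2\int_Iz'^2 .$$

Fix a small $\eta>0$, independent of $\delta$. Then $\mu\ge0$, and $\mathcal Q(\xi)\le0$ forces $\xi=0$ on $[\delta,\pi-\delta]$, and hence everywhere. Next choose $\delta$ so small that $G>L$.

The positive form $\mathcal Q$ is a compact perturbation of a coercive form, so it is coercive. Partition the support of $\mu$ symmetrically into short intervals, and move their masses to the midpoints. As the mesh tends to zero, $J$ converges uniformly. By equicontinuity, $\int P''\xi^2d\mu$ converges uniformly on the unit ball of $H_0^1$. Thus stability and $G>L$ persist for a fine partition. ∎

The next lemma transfers a stable pair to a graph. It uses the localization argument of Kohn and Sternberg [11].

**Lemma 5.** Let $(\mu,J_0)$ be stable with finite support, and let $0<\vartheta<G/(G+L)$. There are $\rho_*\in(0,1)$ and $c_0>0$ with the following property. For each $0<\rho\le\rho_*$, some graph with only positive edges has a local minimizer of (9) with $\rho g\ge\vartheta F_\rho$ and $F_\rho\ge c_0\rho$.

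*Proof.* Let $\mu$ have masses $\mu_j$ at $\theta_1<\dots<\theta_m$. Put $\theta_0=0$ and $\theta_{m+1}=\pi$. Let $k_j$ be the value of $J$ on $(\theta_j,\theta_{j+1})$ divided by $\theta_{j+1}-\theta_j$. With $t_0=0$ and $t_{m+1}=\pi$ fixed, consider

$$\mathcal E(t):=\sum_{j=0}^mk_j(t_{j+1}-t_j)^2+\sum_{j=1}^m\mu_jP(t_j).$$

At $t=\theta$, its value is $L+G$ and its gradient vanishes. Its Hessian there is $\mathcal Q$ restricted to piecewise linear functions. So $\theta$ is its unique minimizer in a box of some small radius $\varrho$.

Take terminals $0,\dots,m+1$. Join $j$ to $j+1$ by a path of $N$ edges, each of weight $4Nk_j\rho$. Put a loop of weight $\mu_j$ at terminal $j$ for $1\le j\le m$, and a loop of weight $N$ at each end terminal. We normalize the weights afterwards. Let $N\to\infty$ with $\rho\le N^{-3}$ arbitrary, so that the paths have total weight $o(1)$.

Let $t_j$ be the angle $\arccos a_j$ at terminal $j$. Minimize $F_\rho$ over the compact set where $|t_j-\theta_j|\le\varrho$ for $0\le j\le m+1$. Interpolating the angles $\theta_j$ linearly in a plane shows that the minimum is at most $\rho(L+G+o(1))$.

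At a minimizer, the end loops therefore force $t_0\to0$ and $t_{m+1}\to\pi$. Consecutive vectors on a path are at distance $O(N^{-1/2})$, so chord and arc lengths agree up to a factor $1+o(1)$. By the Cauchy–Schwarz inequality, path $j$ contributes at least $\rho\big(k_j(t_{j+1}-t_j)^2-o(1)\big)$. Thus $F_\rho/\rho\ge\mathcal E(t)-o(1)$.

It follows that $t\to\theta$, $F_\rho/\rho\to L+G$ and $g\ge G-o(1)$. For large $N$ the box constraints are inactive, so the point is a local minimizer of (9). Fix such an $N$ and put $\rho_*=N^{-3}$. The total weight is then bounded independently of $\rho$, and dividing by it gives the claim. ∎

**Theorem 5.** For every profile other than the Gaussian one, there are $\gamma<1/2$ and $c>0$ with the following property. For all small $\varepsilon>0$ and every schedule $\varepsilon=\rho_0<\dots<\rho_K=1$, some signed graph with semidefinite value $\varepsilon$ admits a run of Algorithm 3 with

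$$\ell(xx^T)\ge c\,\varepsilon^\gamma/K .$$

For the spectral profile, one may take $\gamma=0.44$.

*Proof.* Lemmas 4 and 5 provide $\vartheta\in(1/2,1)$. Put $\gamma:=1-\vartheta$.

For the spectral profile, take instead unit masses at $\pi/4$ and $3\pi/4$. As $P''=0$ there, the pair is stable. We have $G=1$, and $L\to\pi/4$ as $J_0\to0$. So $\vartheta=0.56<4/(4+\pi)$ is allowed.

Put $\phi(\rho):=c_1K^{-1}\varepsilon(\rho/\varepsilon)^\vartheta$, where $c_1\in(0,1)$ is small. Our graph is the disjoint union of the following parts.

- For each $\rho_k\le\rho_*$, the graph of Lemma 5, scaled so that its local minimizer has value $\phi(\rho_k)$. Its weight is at most $c_1/(c_0K)$.
- Two vertices of weight $1/2$ each, carrying loops and joined by a positive edge of weight $\rho_*/2$. This part is scaled by $2\phi(\rho_*)/\rho_*\le2c_1$.
- Two parallel edges of opposite signs, each of weight $\varepsilon$.
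- An isolated loop carrying the remaining weight.

The semidefinite value of the union is $\varepsilon$. In the second part, $a=(1,-1)$ gives a local minimizer for all $\rho\ge\rho_*$. Indeed, $(1+Y_{12})/2\le(1-a_1)+(1+a_2)$ and $p(a)\ge1-|a|$.

At a stage with $\rho_k\le\rho_*$, put the $k$-th graph in its distinguished local minimizer, and set all other vectors equal to $v_0$. This is a local minimizer of the union, with value $\varepsilon+\phi(\rho_k)$. At all later stages, use $a=(1,-1)$ in the second part and $v_0$ elsewhere. This has value $\varepsilon+\phi(\rho_*)$.

The first move is a descent because $\phi(\varepsilon)\le\varepsilon$. The later moves are descents because, for $\rho_k\le\rho_*$,

$$\phi(\rho_k)+(\rho_{k+1}-\rho_k)g\ge\phi(\rho_k)\Big(1+\vartheta\Big(\frac{\rho_{k+1}}{\rho_k}-1\Big)\Big)\ge\phi(\rho_{k+1}).$$

The output has loss at least $\phi(\rho_*)=c_1\rho_*^\vartheta\varepsilon^\gamma/K$. ∎

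*Remark.* Take $K=O(\log^2(1/\varepsilon))$ as in Theorem 4. Then the Gaussian profile is the only one for which every run has loss $O(\sqrt\varepsilon)$. The bad runs above jump between local minimizers. Theorem 5 therefore limits what local optimality and descent can guarantee, and it is not a lower bound for a particular solver. We claim no running time for Algorithm 3.

## 6 Conclusion

For positive semidefinite costs and identity diagonal blocks, the cost-weighted DC rank penalty yields constant approximation ratios at explicit parameter values. Raising the parameter slowly improves the guarantee. For correlation matrices, it gives the optimal first-order dependence on the rank under the unique games conjecture.

For nearly satisfiable cut problems, the worst-case exponent of the usual penalty over all runs of Algorithm 3, with the schedule of Theorem 4, lies between $0.4$ and $0.44$. Among the profiles considered, only the Gaussian one reaches $1/2$.

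Two questions remain open: the exact constants for the usual penalty at rank one, and which structured doubly nonnegative relaxations admit similar bounds.
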